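# Optimal power of overdamped engines and refrigerators with bounded stiffness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best performance of a cyclic thermal machine made of $N$ overdamped degrees of freedom with friction coefficient $\gamma$, all immersed in one bath whose temperature alternates between $T_h$ and $T_c$. The forces may be anharmonic, interacting and non-conservative. Their stiffness, defined as the Lipschitz constant of the total force, must not exceed $\kappa_{\max}$ while the bath is hot. With the usual overdamped definition of heat, which omits the kinetic energy, we prove that an engine of efficiency $\eta$ delivers a power

$$
P\le \frac{N\kappa_{\max}k_BT_h}{\gamma}\,\frac{\eta\,(\eta_C-\eta)}{\left(1+\sqrt{1-\eta}\right)^2},
$$

where $\eta_C$ is the Carnot efficiency. The bound is sharp for every $N$, efficiency and temperature ratio: independent harmonic oscillators approach it in fast two-stroke cycles. Any engine that approaches it must be nearly harmonic, in the mean-square sense, while the bath is hot. For the same class of machines we also obtain the maximum power, the efficiency at maximum power and the optimal curve of refrigerators. The proof uses a state function that combines the entropy with the Wasserstein distance.

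## I. Introduction

The second law fixes the largest efficiency of a heat engine, but it gives no information on the power available at a lower efficiency. That information must come from the dynamics of the working substance and from the limitations of the device that drives it. Colloidal particles are a convenient setting for this question, since their work and heat are well defined [1] and engines based on them have been built [2,3].

For a trapped particle, the relevant limitation is the stiffness $\kappa$, which sets the relaxation rate. Schmiedl and Seifert optimised the harmonic engine for prescribed values of the variance at the ends of the isotherms [4]. If the stiffness is left free, this model approaches the Carnot efficiency with diverging power [5]. Plata, Guéry-Odelin, Trizac and Prados [6] imposed the constraint $0\le\kappa\le\kappa_{\max}$ and found the minimum work for an isothermal connection between equilibrium states. They left open the effect of the constraint on the power of an engine.

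Later work has treated complete cycles in a harmonic trap. Ye *et al.* [7] showed that piecewise constant protocols maximise the efficiency. They also showed that these protocols maximise the power when the stiffness range is narrow and the system relaxes on each isotherm. Chatterjee, Holubec and Marathe [8] optimised the whole cycle numerically and found the largest overdamped power at vanishing cycle time, a possibility already mentioned in [4]. Fast two-stroke cycles are known to be optimal for two-level systems [9], and they have been studied for general systems within the fast-driving regime [10].

These results concern a given working substance. They do not tell us whether a different one would do better with the same maximum stiffness. One may use several wells, couple many particles, or add non-conservative forces. In other settings, collective effects do improve the performance, and they can even change its scaling with the system size [11–13].

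The available general bounds do not decide this question. The relations $P\le\mathrm{const}\times\eta(\eta_C-\eta)$ of Shiraishi, Saito and Tasaki [14] and of Dechant and Sasa [15] hold far from equilibrium, but their prefactor is an average over the state of the engine under consideration. The optimisation in [16,17] is restricted to linear response. Fu, Taghvaei, Chen and Georgiou [18] allowed arbitrary potentials with a bounded mean-square force, and obtained upper and lower bounds on the power that do not coincide. Results of the kind we seek exist for other devices. Whitney found the optimal power–efficiency curve of thermoelectrics within scattering theory [19]. Saha *et al.* showed that the harmonic shape is the best symmetric trap of bounded stiffness for a one-dimensional information engine [20].

In this work we optimise over the working substance as well as the protocol. We consider overdamped dynamics, with a bath temperature common to all the degrees of freedom, and a total force $-u(x,t)$ on $\mathbb R^N$ that satisfies

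$$
|u(x,t)-u(x',t)|\le\kappa_{\max}|x-x'|\qquad\text{for all }x,x'. \tag{1}
$$

For $u=\nabla U$, this says that the eigenvalues of the Hessian of $U$, interactions included, lie in $[-\kappa_{\max},\kappa_{\max}]$. We find the exact optimal curves of engines and refrigerators in this class. They turn out to be those of $N$ independent harmonic oscillators.

The state is now an arbitrary probability density, so the problem does not reduce to an equation for the variance. It is also non-convex, and the necessary conditions of Pontryagin's principle would not single out the global optimum. We construct instead a storage function, in the sense of Willems [21]. The construction draws on the link between dissipation and optimal transport [22], on a variational problem similar to that of Jordan, Kinderlehrer and Otto [23], and on the transport calculus of McCann [24] and Cordero-Erausquin [25]. The new steps are the choice of this function and inequality (18), which relates its gradient to the stiffness.

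Section II defines the control problem and states the result. Section III solves the harmonic two-stroke cycle, which gives the attainable values. Arbitrary forces are treated in Sec. IV, first on the cold branch and then on the hot one. The optimal curves follow in Sec. V, and Sec. VI contains the conclusions. Appendices A and B give the technical parts of the proof, and Appendix C shows that the assumption of a common temperature is needed.

## II. The control problem

### A. Statement

The configuration $x\in\mathbb R^N$ obeys the Langevin equation

$$
\gamma\,dx=-u(x,t)\,dt+\sqrt{2\gamma k_BT(t)}\;d\mathcal B_t, \tag{2}
$$

where $\mathcal B_t$ is a standard $N$-dimensional Brownian motion. The controls $u$ and $T$ are measurable and periodic in time, with an arbitrary period $t_p$. We assume that $u(0,t)$ is bounded and that $u$ is Lipschitz in $x$, uniformly in $t$, with some finite constant. The temperature satisfies $T_c\le T(t)\le T_h$, where $0<T_c<T_h$. A *cycle* consists of such controls together with a $t_p$-periodic density $\rho_t$ of the process (2), with finite second moment and finite entropy.

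The mean heat absorbed per unit time and per degree of freedom is [1]

$$
\dot q=\frac1{N\gamma}\int\left(k_BT\,\nabla\!\cdot u-|u|^2\right)\rho_t\,dx, \tag{3}
$$

and the output power is $P=(N/t_p)\int_0^{t_p}\dot q\,dt$. For conservative forces, $-Pt_p$ is the usual work done by varying the potential.

In a *two-bath cycle*, $T(t)$ takes only the values $T_h$ and $T_c$. We call the corresponding sets of times the hot and the cold branch. Each may comprise any number of strokes. The heat currents are

$$
q_h=\frac1{t_p}\int_{\rm hot}\dot q\,dt,\qquad q_c=\frac1{t_p}\int_{\rm cold}\dot q\,dt .
$$

The cycle is an engine if $P=N(q_h+q_c)>0$, and its efficiency is then $\eta=1+q_c/q_h$. It is a refrigerator if $q_c>0$, and its coefficient of performance is then $-q_c/(q_h+q_c)$. We write

$$
\nu=\frac{T_c}{T_h},\qquad \eta_C=1-\nu,\qquad q_0=\frac{\kappa_{\max}k_BT_h}{\gamma}.
$$

The stiffness left unused on the hot branch is measured by

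$$
\delta=\frac1{t_p}\int_{\rm hot}(1-k)\,dt,\qquad k=\frac1{N\kappa_{\max}}\int(\nabla\!\cdot u)\,\rho_t\,dx. \tag{4}
$$

Whenever (1) holds we have $k\le1$. Hence $\delta\ge0$ if it holds on the hot branch.

**Theorem.** *Let $N\ge1$ and $0<T_c<T_h$.*

1. *Every two-bath engine that satisfies (1) on its hot branch obeys*

$$
P\le(1-\delta)\,P^*(\eta),\qquad P^*(\eta)=Nq_0\,\frac{\eta\,(\eta_C-\eta)}{\left(1+\sqrt{1-\eta}\right)^2}. \tag{5}
$$

2. *Every cycle with $T(t)\in[T_c,T_h]$ that satisfies (1) whenever $T(t)>T_c$ obeys*

$$
P\le P_{\max}=Nq_0\,r_*(1-r_*)^2, \tag{6}
$$

   *where $r_*$ is the positive root of $r^3+r^2-r=\nu$.*

3. *Let $0<\zeta<\nu/(1-\nu)$. Every two-bath refrigerator that satisfies (1) on its hot branch and has coefficient of performance at least $\zeta$ obeys*

$$
q_c\le q_0\,\frac{r^2(\nu-r^2)}{(1+r)^2},\qquad r=\max\left\{\sqrt{\frac{\zeta}{1+\zeta}},\,r_0\right\}, \tag{7}
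$$

   *where $r_0$ is the positive root of $r^2(2+r)=\nu$.*

*For every $N$, every $\eta\in(0,\eta_C)$ and every $\zeta$ as above, the values $P^*(\eta)$, $P_{\max}$ and the right-hand side of (7) are the exact suprema. They are approached as $t_p\to0$ by two-stroke cycles with $u=\kappa(t)x$ and $0<\kappa(t)\le\kappa_{\max}$.*

No restriction on the size of the stiffness is made on the cold branch. By the last statement, the suprema remain the same if one requires a convex potential with $0\le\nabla^2U\le\kappa_{\max}$ at all times, which is the direct extension of the constraint in [6].

### B. Storage-function procedure

From now on we use units in which $\gamma=k_B=\kappa_{\max}=1$, so that $q_0=T_h$. The unit of energy is still free and will be fixed in Sec. III. For a given density $\rho$ we define

$$
(f,f')=\frac1N\int f\cdot f'\,\rho\,dx,\qquad \|f\|^2=(f,f),\qquad S(\rho)=-\frac1N\int\rho\ln\rho\,dx .
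$$

We also use the Wasserstein distance per degree of freedom,

$$
\mathcal D(\rho,\mu)^2=\frac1N\inf\left\langle|X-Y|^2\right\rangle,
$$

where the infimum runs over all pairs of random vectors with respective laws $\rho$ and $\mu$.

Let $g=-\nabla\ln\rho$. The Fokker–Planck equation is $\partial_t\rho+\nabla\cdot(\rho v)=0$, with velocity $v=Tg-u$. At almost every time,

$$
k=(u,g),\qquad \dot q=(u,v),\qquad \dot S=(g,v), \tag{8}
$$

as justified in Appendix A. It follows that $\dot q=T\dot S-\|v\|^2$. A two-bath cycle therefore has $q_h/T_h+q_c/T_c<0$ unless $v$ vanishes, in which case no heat is exchanged. In particular, every engine has $q_h>0$ and $0<\eta<\eta_C$.

Suppose that we can find a weight $a$ and a state function $\Phi(\rho)$ such that $a\dot q-\dot\Phi$ on the hot branch and $\dot q-\dot\Phi$ on the cold branch are bounded above by the same constant, for all states and allowed forces. Since $\Phi$ returns to its initial value after a period, that constant also bounds $aq_h+q_c$. The harmonic cycle will tell us how to choose $a$ and $\Phi$.

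## III. Harmonic traps

Fix $0<r\le1$. We apply $u=x$ during a hot stroke of duration $t_h$ and $u=r^2x$ during a cold stroke of duration $t_c$, with

$$
t_h=\frac{r\,t_p}{1+r},\qquad t_c=\frac{t_p}{1+r}.
$$

The periodic state is a centred Gaussian. Its variance per coordinate obeys $d\sigma^2/dt=2T-2\kappa\sigma^2$, and $\dot q=\frac\kappa2\,d\sigma^2/dt$. Solving this linear equation, one finds that the variance changes during the hot stroke by

$$
\frac{2\,(T_h-T_c/r^2)}{\coth t_h+\coth(r^2t_c)} .
$$

Therefore

$$
q_h=\chi\,T_h\,\frac{r^2-\nu}{(1+r)^2},\qquad q_c=-r^2q_h,\qquad \frac1\chi=\frac{r^2t_p\left[\coth t_h+\coth(r^2t_c)\right]}{(1+r)^2}. \tag{9}
$$

The elementary bounds $1/t\le\coth t\le1/t+t/3$ give

$$
1\le\frac1\chi\le1+\frac{r^3t_p^2}{3(1+r)^2}\le1+\frac{t_p^2}{12}. \tag{10}
$$

There are two regimes.

1. For $\nu<r^2<1$, the cycle is an engine with $\eta=1-r^2$, $\delta=0$ and $P=\chi P^*(\eta)$. At $r=r_*$ we have $r^2-\nu=r(1-r^2)$, and thus $P=\chi P_{\max}$.
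2. For $r^2<\nu$, the cycle is a refrigerator with coefficient of performance $r^2/(1-r^2)$ and $q_c=\chi\,q_0\,r^2(\nu-r^2)/(1+r)^2$.

The roots in the theorem satisfy $r_0<\sqrt\nu<r_*<1$, and $\chi\to1$ as $t_p\to0$. All three bounds are therefore approached. It remains to prove that they cannot be exceeded.

As $t_p\to0$, the variance tends to $(rT_h+T_c)/[r(1+r)]$. For a given $r$, we choose the unit of energy so that this value equals one. Then

$$
T_h=1+m,\qquad T_c=r(r-m),\qquad m=\frac{r^2-\nu}{r+\nu}=T_h\,\frac{r^2-\nu}{r(1+r)} . \tag{11}
$$

In the fast cycle, the standard deviation stays close to one. Its slope is $m$ on the hot stroke and $-rm$ on the cold one.

For a harmonic trap in the cold bath, $\dot q=T_c\dot S-\dot\sigma^2$. With the choice $\Phi=T_cS+2rm\sigma$, we get $\dot q-\dot\Phi=r^2m^2-(\dot\sigma+rm)^2$, which is largest precisely at the slope $-rm$. This is the function that we have to extend to non-Gaussian states.

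## IV. Arbitrary forces

In this section $r\in[r_0,1]$ is a free parameter, and the units are those of (11). We introduce

$$
p=r+(1+r)m,\qquad p'=r(1+m),\qquad a=rp,\qquad \lambda=1+\tfrac12\left(\sqrt p-\sqrt{p'}\right)^2. \tag{12}
$$

Here $p'=rT_h>0$, and $p=[r^2(2+r)-\nu]/(r+\nu)\ge0$ because $r\ge r_0$. Since $p-p'=m$,

$$
\lambda-1=\frac{m^2}{2\left(\sqrt p+\sqrt{p'}\right)^2}. \tag{13}
$$

If $m<0$, the condition $p\ge0$ gives $|m|\le1/2$, so $\lambda-1\le|m|/2\le1/4$. If $m\ge0$, then $p\ge p'\ge r>m$, so $\lambda-1\le m^2/(8r)\le1/8$. In both cases,

$$
1\le\lambda\le\tfrac54<\sqrt2 . \tag{14}
$$

The standard deviation is not a suitable measure of the width of a general state, because a very small probability placed far away can change it at will. We replace it by the Lipschitz envelope of the entropy,

$$
\Lambda(\rho)=\max_\mu\left[\lambda S(\mu)-\mathcal D(\rho,\mu)\right],\qquad \Phi(\rho)=T_cS(\rho)+2rm\,\Lambda(\rho). \tag{15}
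$$

The maximum is over densities $\mu$ with finite second moment. For an isotropic Gaussian with $\sigma\le\lambda$, it is attained at the Gaussian of width $\lambda$, and $\Lambda=\sigma+\mathrm{const}$ as desired.

Appendix A shows that the maximum in (15) is always attained. It also shows that, at almost every time of a cycle,

$$
\dot\Lambda=(\xi,v),\qquad\|\xi\|\le1, \tag{16}
$$

where the field $\xi$ is determined by the state as follows:

$$
\xi=\begin{cases}\lambda g, & \text{if }\mu=\rho\text{ is a maximiser},\quad\text{(I)}\\[2pt] (y-x)/\mathcal D(\rho,\mu), & \text{otherwise}.\quad\text{(II)}\end{cases} \tag{17}
$$

In case (II), $\mu$ is any maximiser and $y(x)$ is the optimal transport map from $\rho$ to $\mu$.

The pointwise bound on the stiffness enters through one inequality. **In case (II), every field $u$ with Lipschitz constant at most one satisfies**

$$
(\xi,\,u+g)\ \ge\ 2-\lambda\,(1-k). \tag{18}
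$$

For a Gaussian of width $\sigma<\lambda$ and $u=kx$, the left-hand side is $k\sigma+1/\sigma$, and (18) is immediate. Appendix B proves it for general states and forces.

By (8) and (16), the quantities to be bounded, $\dot q-\dot\Phi$ on the cold branch and $a\dot q-\dot\Phi$ on the hot one, are

$$
\Pi_c=(u-T_cg-2rm\xi,\ T_cg-u),\qquad \Pi_h=(au-T_cg-2rm\xi,\ T_hg-u). \tag{19}
$$

Both depend only on the instantaneous state and force.

### A. Cold branch

With $v=T_cg-u$, we have

$$
\Pi_c=r^2m^2\|\xi\|^2-\|v+rm\xi\|^2\ \le\ r^2m^2 . \tag{20}
$$

This holds for any value of the stiffness.

### B. Hot branch

We now show that (1) implies

$$
\Pi_h\le r^2m^2\,k . \tag{21}
$$

*Case (I).* Here $\Pi_h=(au-\phi g,\,T_hg-u)$, with $\phi=T_c+2rm\lambda$. Let $R=\sqrt{aT_h}=\sqrt{pp'}$, so that $\lambda=1+(p+p')/2-R$. Substituting (11) and (12) gives

$$
T_c+rm(2+p+p')=r^2+r(1+2r)(m+m^2)=R^2+r^2m^2 .
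$$

Hence $\phi=(R-rm)^2$. Recalling that $k=(u,g)$, we obtain

$$
\Pi_h=r^2m^2k-\left\|\sqrt a\,u-(R-rm)\sqrt{T_h}\,g\right\|^2,
$$

which proves (21).

*Case (II).* Define

$$
A=\sqrt a,\qquad B=\sqrt{T_cT_h},\qquad z=A-B,\qquad \alpha=z^2+rm^2\ge0 .
$$

Equations (11) and (12) give $A^2-B^2=rm(2+m)$ and $a-T_c=r(2+r)m$. It follows that

$$
2Az=\alpha+2rm,\qquad 2Bz=2rmT_h-\alpha, \tag{22}
$$

and that

$$
\omega\equiv aT_h+T_c-2AB=z^2+m(a-T_c)=\alpha+r(1+r)m^2. \tag{23}
$$

Expanding (19), we find

$$
\Pi_h=\omega k-\|Au-Bg\|^2-2rm\,(\xi,\,T_hg-u).
$$

Since $\|\xi\|=1$, we have $\|Au-Bg\|^2\ge2z(\xi,Au-Bg)-z^2$. Together with (22), this yields

$$
\Pi_h\le\omega k+z^2-\alpha\,(\xi,\,u+g).
$$

Inserting (18) and (23), we arrive at

$$
\Pi_h\le r^2m^2k-\left[rm^2-(\lambda-1)\alpha\right](1-k). \tag{24}
$$

By (22), $\alpha\le2A^2-2rm=2rp'$. By (13), $\lambda-1\le m^2/(2p')$. The bracket in (24) is therefore non-negative. As $k\le1$, (21) follows.

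Finally, we integrate (20) and (21) over a period. Every two-bath cycle that satisfies (1) on its hot branch obeys

$$
a\,q_h+q_c\le r^2m^2\,(1-\delta)\qquad\text{for each }r\in[r_0,1]. \tag{25}
$$

## V. Performance diagram and maximum power

### A. Accessible operating points of an engine

Given an engine of efficiency $\eta$, we take $r=\sqrt{1-\eta}$, which lies in $(\sqrt\nu,1)$. Then $m>0$, $q_c=-r^2q_h$ and $a-r^2=r(1+r)m$. Equations (25) and (11) give

$$
q_h\le(1-\delta)\,\frac{rm}{1+r}=(1-\delta)\,T_h\,\frac{r^2-\nu}{(1+r)^2}.
$$

Multiplying by $N\eta$ proves (5).

The curve $P^*(\eta)$ thus divides the plane $(\eta,P)$ into two regions. No engine of our class operates above it. Every point with $0<P<P^*(\eta)$ is realised by a harmonic cycle, since $\chi$ goes continuously from one to zero as $t_p$ grows.

The factor $1-\delta$ identifies the engines that come close to the curve. Condition (1) implies $|\nabla u-\mathbb 1|^2\le2(N-\nabla\cdot u)$, where $|\cdot|$ is the Frobenius norm. Hence

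$$
\frac1{Nt_p}\int_{\rm hot}dt\int|\nabla u-\mathbb 1|^2\rho_t\,dx\ \le\ 2\delta\ \le\ 2\left[1-\frac{P}{P^*(\eta)}\right]. \tag{26}
$$

In a nearly optimal engine, the stiffness matrix on the hot branch is therefore close in mean square to $\kappa_{\max}\mathbb 1$. The estimate is uniform in $N$, $\eta$ and $\nu$.

Very short cycles are not needed to get near the optimum. By (10), the harmonic engine with $t_p=\gamma/\kappa_{\max}$ already delivers at least $12/13$ of $P^*(\eta)$.

### B. Maximum power

For $r=r_*$, Eqs. (11) and (12) give $m=(1-r)/r$, $T_h=1/r$ and $a=1$. At an arbitrary bath temperature $T$,

$$
\dot q-\dot\Phi=(u-T_cg-2rm\xi,\ Tg-u).
$$

For a fixed state and force, this expression is affine in $T$. It equals $\Pi_c$ at $T_c$ and $\Pi_h$ at $T_h$. Under the hypothesis of part 2 of the theorem, (20) and (21) therefore bound it by $r^2m^2=T_h\,r(1-r)^2$ at almost every time. Averaging over a period proves (6). In particular, intermediate temperatures cannot increase the maximum power.

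As a function of $r=\sqrt{1-\eta}$, the derivative of $P^*$ has the sign of $\nu+r-r^2-r^3$. Its only maximum is at $r_*$. The efficiency of any sequence of two-bath engines in our class with $P\to P_{\max}$ thus tends to $\eta_*=1-r_*^2$, which satisfies

$$
\eta_C=\eta_*\left(1+\sqrt{1-\eta_*}\right). \tag{27}
$$

For small temperature differences, $\eta_*=\eta_C/2+\eta_C^2/16+O(\eta_C^3)$. To this order it agrees with the value $2-\sqrt{4-2\eta_C}$ found in [7] for fast harmonic cycles with strokes of equal duration. In the same limit, $P^*(\eta)$ becomes the parabola familiar from linear response [16,17]. For $T_c/T_h\to0$, we find $\eta_*\to(\sqrt5-1)/2$ and $P_{\max}\simeq0.0902\,Nq_0$.

The numerical optimisation of a single harmonic trap in [8] provides a check. For $T_c=1$, $T_h=4$ and $\kappa_{\max}=0.8$, with $\gamma=k_B=1$, it gave a maximum power of $0.14$ at efficiency $0.423$. Equations (6) and (27) give $0.143$ and $0.427$.

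### C. Refrigerators

Take $r$ as in (7). Then $r_0\le r<\sqrt\nu$, so that $m<0$ and $a\ge0$. If $r>r_0$, the condition on the coefficient of performance reads $q_h\ge-q_c/r^2$. If $r=r_0$, then $a=0$. In both cases $aq_h\ge-aq_c/r^2$, and (25) yields

$$
\frac{(1+r)|m|}{r}\,q_c=\left(1-\frac a{r^2}\right)q_c\le r^2m^2 .
$$

By (11), this is (7), which completes the proof of the theorem.

The largest cooling current at any coefficient of performance is $q_0r_0^4/(1+r_0)$ per degree of freedom. For $T_c\ll T_h$, it vanishes quadratically, as $\kappa_{\max}k_BT_c^2/(4\gamma T_h)$.

## VI. Conclusions

For overdamped cyclic machines in a bath of uniform temperature, the maximum stiffness determines the whole trade-off between power and efficiency. At a fixed Lipschitz constant of the total force, multiple wells, interactions and non-conservative forces do not improve on independent harmonic traps. The optimal power is exactly proportional to $N$. Within this class, a power growing faster than $N$ requires a diverging $\kappa_{\max}/\gamma$ on the hot branch. So does a finite power per degree of freedom as $\eta\to\eta_C$ at fixed temperatures.

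The result has definite limits. Condition (1) bounds curvatures of both signs and includes the interactions, so it excludes cusps and hard cores. Inertia is neglected, and with it the heat carried by the kinetic energy at each temperature switch, which matters for the efficiency of fast cycles [4,8]. For a prescribed period, (5) and (10) locate the optimal power within a factor $1+(\kappa_{\max}t_p/\gamma)^2/12$, but they do not give its exact value.

Machines whose coordinates are in contact with different baths at the same time are also outside the theorem. Appendix C shows that they can exceed (5). Their optimal curve, and that of underdamped machines with bounded stiffness, are not determined here.

## Appendix A: Time derivatives along a cycle

**Regularity and entropy balance.** The force grows at most linearly, so the second moment of $\rho_t$ is bounded. By Girsanov's theorem, $\rho_t>0$ almost everywhere. We use the following published results.

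1. Consider a Fokker–Planck equation whose diffusion coefficient is independent of $x$ and lies between two positive constants. Suppose that the drift is square integrable with respect to $\rho_t\,dx\,dt$, the second moments are bounded and the initial entropy is finite. Then $\rho_t$ is weakly differentiable for almost every $t$, and $\int\|g\|^2dt<\infty$ on bounded time intervals [26, Theorem 7.4.1].

2. A weakly continuous solution of the continuity equation with finite second moments and $\int\|v\|^2dt<\infty$ is absolutely continuous for $\mathcal D$ [27, Theorem 8.3.1]. Let $\tilde v$ be the orthogonal projection of $v$ onto the closure $\mathcal T$, in $L^2(\rho_t)$, of the gradients of test functions. For almost every $t$, the distance from $\rho_{t+h}$ to the image of $\rho_t$ under $x\mapsto x+h\tilde v$ is $o(|h|)$ [27, Proposition 8.4.6]. Moreover, $y-x\in\mathcal T$ for every optimal transport map $y$ from $\rho_t$ [27, Sec. 8.5].

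3. If also $\int\|g\|^2dt<\infty$, then $S(\rho_t)$ is absolutely continuous and $\dot S=(g,v)$ almost everywhere [27, Corollary 2.4.10, Sec. 10.1.2 and Theorem 10.4.6].

The first result applies to our cycles and shows that $v=Tg-u$ satisfies the hypotheses of the other two. At a time with $\|g\|<\infty$, integration by parts gives $(f,g)=N^{-1}\int(\nabla\cdot f)\rho\,dx$ for every Lipschitz field $f$. This proves (8), and also $(x,g)=1$.

**Existence of a maximiser.** Let $M_\mu^2=N^{-1}\int|x|^2\mu\,dx$. The Gaussian bound on the entropy and the triangle inequality give

$$
\lambda S(\mu)-\mathcal D(\rho,\mu)\le\lambda\ln\!\left(\sqrt{2\pi e}\,M_\mu\right)-M_\mu+M_\rho .
$$

Thus $\Lambda$ is finite, and maximising sequences have bounded second moments. Such a sequence has a weakly convergent subsequence. Along it, $S$ is upper semicontinuous and $\mathcal D(\rho,\cdot)$ is lower semicontinuous. The limit is therefore a maximiser with finite entropy. The triangle inequality also gives $|\Lambda(\rho)-\Lambda(\rho')|\le\mathcal D(\rho,\rho')$, so $\Lambda(\rho_t)$ is absolutely continuous.

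**Proof of (16).** Fix a time at which $\Lambda(\rho_t)$ is differentiable, $\|g\|<\infty$, and the almost-everywhere statements above hold. Almost every time has these properties.

In case (I), the non-negative function $\Lambda-\lambda S$ vanishes at this time, so its derivative vanishes too. Hence $\dot\Lambda=(\lambda g,v)$. Now use as a competitor in (15) the image of $\rho$ under $x+\epsilon f$, with $f$ smooth and compactly supported. Its entropy is $S(\rho)+\epsilon(g,f)+O(\epsilon^2)$, and its distance from $\rho$ is at most $|\epsilon|\,\|f\|$. Therefore $\lambda(g,f)\le\|f\|$ for all such $f$, which means that $\|\lambda g\|\le1$.

In case (II), $\|\xi\|=1$ by definition. Keeping $\mu$ as a competitor at time $t+h$, we get

$$
\Lambda(\rho_{t+h})\ge\lambda S(\mu)-\|y-x-h\tilde v\|+o(|h|)=\Lambda(\rho_t)+h\,(\xi,\tilde v)+o(|h|).
$$

Both signs of $h$ are allowed, so $\dot\Lambda=(\xi,\tilde v)$. This equals $(\xi,v)$ because $\xi\in\mathcal T$.

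## Appendix B: Derivation of the stiffness inequality

We prove (18) under the following assumptions. The density $\rho$ is positive almost everywhere and weakly differentiable, with finite second moment, finite entropy and $\|g\|<\infty$. The parameter $\lambda$ lies in $[1,\sqrt2]$. The density $\mu$ maximises (15), and $\ell=\mathcal D(\rho,\mu)>0$. For a matrix field $M$, we write

$$
[M]=\frac1N\int(\operatorname{tr}M)\,\rho\,dx .
$$

By Brenier's theorem [28], $y=\nabla\psi$ with $\psi$ convex. The function $\psi$ is finite everywhere because $\rho$ has full support. Since $\rho$ and $\mu$ are densities, the Alexandrov Hessian $H=\nabla^2\psi$ is positive definite almost everywhere, and $\rho(x)=\mu(y(x))\det H(x)$ [24, Theorem 4.4]. Consequently,

$$
S(\mu)=S(\rho)+\frac1N\int\rho\,\ln\det H\,dx. \tag{B1}
$$

We derive two consequences of the maximality of $\mu$, add an integration by parts, and then combine the three.

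**Dilations.** The image of $\rho$ under $(1+\epsilon)y$ has entropy $S(\mu)+\ln(1+\epsilon)$. Its distance from $\rho$ is at most $\|\ell\xi+\epsilon y\|=\ell+\epsilon(\xi,y)+O(\epsilon^2)$. Maximality for both signs of $\epsilon$ gives $(\xi,y)=\lambda$. Since $y=x+\ell\xi$,

$$
\sigma\equiv(\xi,x)=\lambda-\ell. \tag{B2}
$$

For an isotropic Gaussian, this $\sigma$ is the standard deviation.

**Monotone deformations.** Let $f$ be a Lipschitz field with $(f(x)-f(x'))\cdot(x-x')\ge0$, and let $G\ge0$ be the symmetric part of $\nabla f$. We claim that

$$
(\xi,f)\ge\lambda\,[H^{-1}G]. \tag{B3}
$$

Consider the set of full measure on which $f$ is differentiable and $H$ exists and is positive definite. For distinct points of this set, $(y(x)-y(x'))\cdot(x-x')>0$. Otherwise $\psi$ would be affine on the segment joining them, contradicting $H(x)>0$. For $\epsilon>0$, the map $y+\epsilon f$ is therefore injective on this set. Its Jacobian satisfies

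$$
\det(H+\epsilon\nabla f)\ge\det(H+\epsilon G)\ge\det H>0,
$$

because adding an antisymmetric matrix to a positive definite one does not decrease the determinant.

The change-of-variables formula holds for injective, approximately differentiable maps with non-zero Jacobian [27, Lemma 5.5.3]. Let $\mu_\epsilon$ be the image of $\rho$ under $y+\epsilon f$. Using (B1), we obtain

$$
S(\mu_\epsilon)-S(\mu)\ge\frac1N\int\rho\,\ln\det\!\left(\mathbb 1+\epsilon H^{-1/2}GH^{-1/2}\right)dx .
$$

On the other hand, maximality gives

$$
\lambda\left\{S(\mu_\epsilon)-S(\mu)\right\}\le\|\ell\xi+\epsilon f\|-\ell=\epsilon\,(\xi,f)+O(\epsilon^2).
$$

The integrand above is non-negative. Dividing by $\epsilon$ and applying Fatou's lemma as $\epsilon\to0^+$ proves (B3). The choice $f=x$ shows that $\sigma>0$, and hence $0<\sigma<\lambda$.

**Integration by parts.** The distributional Laplacian of $\psi$ is a non-negative measure whose absolutely continuous part is $\operatorname{tr}H$. Thus, as in [25],

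$$
\int w\operatorname{tr}H\,dx\le-\int y\cdot\nabla w\,dx
$$

for every smooth, compactly supported $w\ge0$. The map $y$ is locally bounded. By mollification and Fatou's lemma, the inequality extends to $w(x)=\theta(x/j)\rho(x)$, where $\theta$ is a smooth cutoff with values in $[0,1]$ that equals one near the origin. We can let $j\to\infty$ because $y,g\in L^2(\rho)$. This gives $[H]\le(y,g)$. Since $(x,g)=1$,

$$
(\xi,g)\ge\frac{[H]-1}{\ell}. \tag{B4}
$$

**Combination.** Set $s=\sigma/\lambda\in(0,1)$ and $n=\lambda/(\ell\sigma^2)$. From (B2) and $\lambda^2\le2$,

$$
\frac1n=\lambda^2s^2(1-s)\le2s(1-s)\le\frac12 . \tag{B5}
$$

Let $u$ have Lipschitz constant at most one, and define

$$
L=\mathbb 1-\tfrac12\left(\nabla u+\nabla u^{\mathsf T}\right).
$$

The eigenvalues of $L$ lie in $[0,2]$, and $[L]=1-k$. As $n\ge2$, the field $f=u+(n-1)x$ is monotone, with $G=n\mathbb 1-L$. Adding (B3) and (B4) gives

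$$
(\xi,\,u+g)\ge\lambda[H^{-1}G]+\frac{[H]}\ell-(n-1)\sigma-\frac1\ell. \tag{B6}
$$

The unknown matrix $H$ can now be eliminated. Expanding the squared Frobenius norm of $\lambda^{1/2}H^{-1/2}G^{1/2}-\ell^{-1/2}H^{1/2}$, we find

$$
\lambda[H^{-1}G]+\frac{[H]}\ell\ \ge\ 2\sqrt{\frac\lambda\ell}\;[G^{1/2}]=2n\sigma\left[(\mathbb 1-L/n)^{1/2}\right]. \tag{B7}
$$

For each eigenvalue $\beta$ of $L$, (B5) implies $1-\beta/n\ge1-4s(1-s)=(2s-1)^2$. Therefore

$$
1-\sqrt{1-\beta/n}=\frac{\beta/n}{1+\sqrt{1-\beta/n}}\le\frac{\beta}{2ns},
$$

and the right-hand side of (B7) is at least $2n\sigma-\lambda(1-k)$. Finally, $n\sigma-1/\ell=(\lambda-\sigma)/(\ell\sigma)=1/\sigma$. Equation (B6) then becomes

$$
(\xi,\,u+g)\ \ge\ \sigma+\frac1\sigma-\lambda(1-k)\ \ge\ 2-\lambda(1-k),
$$

which is (18).

## Appendix C: Simultaneous contact with both baths

Take $N=2$ and $\gamma=k_B=1$. Keep the first coordinate at $T_1=T_h=1$ and the second at $T_2=T_c=\epsilon^2$, with $0<\epsilon<1/24$. Consider the static non-conservative field $u=Kx$ and the density $\rho\propto\exp(-x\cdot Cx/2)$, where

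$$
K=\begin{pmatrix}3\epsilon^2/2&\epsilon/2\\2\epsilon^3&3\epsilon^2/2\end{pmatrix},\qquad C=\begin{pmatrix}2\epsilon^2&\epsilon\\\epsilon&1\end{pmatrix}.
$$

Condition (1) holds with $\kappa_{\max}=\epsilon$. Here $g=Cx$, and the velocity $v_i=T_ig_i-u_i$ is $v=\frac\epsilon2(g_2,-g_1)$. Hence $\nabla\cdot(\rho v)=0$, and $\rho$ is stationary.

Since $\langle g_ig_j\rangle=C_{ij}$, the heat currents from the hot and cold baths are $\langle u_1v_1\rangle=\epsilon^2/4$ and $\langle u_2v_2\rangle=-\epsilon^4$. This engine has $\eta=1-4\epsilon^2$ and $P=\eta\epsilon^2/4$, whereas $P^*(\eta)\le6\eta\epsilon^3<P$. The assumption of a common temperature therefore cannot be removed from (5).

## References

[1] K. Sekimoto, *Stochastic Energetics* (Springer, 2010).

[2] V. Blickle and C. Bechinger, Nat. Phys. **8**, 143 (2012).

[3] I. A. Martínez, É. Roldán, L. Dinis, D. Petrov, J. M. R. Parrondo and R. A. Rica, Nat. Phys. **12**, 67 (2016).

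[4] T. Schmiedl and U. Seifert, EPL **81**, 20003 (2008).

[5] V. Holubec and A. Ryabov, Phys. Rev. Lett. **121**, 120601 (2018).

[6] C. A. Plata, D. Guéry-Odelin, E. Trizac and A. Prados, Phys. Rev. E **99**, 012140 (2019); arXiv:1812.09557.

[7] Z. Ye, F. Cerisola, P. Abiuso, J. Anders, M. Perarnau-Llobet and V. Holubec, Phys. Rev. Research **4**, 043130 (2022); arXiv:2202.12953.

[8] M. Chatterjee, V. Holubec and R. Marathe, *Optimal constrained control for generally damped Brownian heat engines*, arXiv:2501.19124 (2025).

[9] P. A. Erdman, V. Cavina, R. Fazio, F. Taddei and V. Giovannetti, New J. Phys. **21**, 103049 (2019).

[10] V. Cavina, P. A. Erdman, P. Abiuso, L. Tolomeo and V. Giovannetti, Phys. Rev. A **104**, 032226 (2021).

[11] M. Campisi and R. Fazio, Nat. Commun. **7**, 11895 (2016).

[12] H. Vroylandt, M. Esposito and G. Verley, EPL **120**, 30009 (2017).

[13] A. Rolandi, P. Abiuso and M. Perarnau-Llobet, Phys. Rev. Lett. **131**, 210401 (2023).

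[14] N. Shiraishi, K. Saito and H. Tasaki, Phys. Rev. Lett. **117**, 190601 (2016).

[15] A. Dechant and S.-i. Sasa, Phys. Rev. E **97**, 062101 (2018).

[16] K. Brandner, K. Saito and U. Seifert, Phys. Rev. X **5**, 031019 (2015).

[17] M. Bauer, K. Brandner and U. Seifert, Phys. Rev. E **93**, 042112 (2016).

[18] R. Fu, A. Taghvaei, Y. Chen and T. T. Georgiou, Automatica **123**, 109366 (2021); arXiv:2001.00979.

[19] R. S. Whitney, Phys. Rev. Lett. **112**, 130601 (2014).

[20] T. K. Saha, J. N. E. Lucero, J. Ehrich, D. A. Sivak and J. Bechhoefer, Proc. Natl. Acad. Sci. USA **118**, e2023356118 (2021); arXiv:2011.05478.

[21] J. C. Willems, Arch. Ration. Mech. Anal. **45**, 321 (1972).

[22] E. Aurell, C. Mejía-Monasterio and P. Muratore-Ginanneschi, Phys. Rev. Lett. **106**, 250601 (2011).

[23] R. Jordan, D. Kinderlehrer and F. Otto, SIAM J. Math. Anal. **29**, 1 (1998).

[24] R. J. McCann, Adv. Math. **128**, 153 (1997).

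[25] D. Cordero-Erausquin, Arch. Ration. Mech. Anal. **161**, 257 (2002).

[26] V. I. Bogachev, N. V. Krylov, M. Röckner and S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations* (American Mathematical Society, 2015).

[27] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. (Birkhäuser, 2008).

[28] Y. Brenier, Commun. Pure Appl. Math. **44**, 375 (1991).
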